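# Exact Error Control with Competitive Set Size in Multi-Round Human–AI Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI that shows a person candidate answers during a conversation should rarely omit the truth when it matters, and its lists should be short. Noorani, Kiyani, Hassani and Pappas (2026) address the first goal: for two user-defined rules satisfying an activation assumption, they control the marginal error rates up to an additive slack. We give a deterministic algorithm that handles any number $K$ of arbitrary rules, has no slack at any horizon, and can control each error rate conditionally on its rule triggering. The same algorithm has a guarantee on set size. For every $\theta\in[0,1)$ at once, its total size is at most $1/(1-\theta)$ times that of a competitor who uses a $\theta$ fraction of the error tolerances over time on the same dialogues, plus a term of order $\sqrt{T\log K}$. Against a finite list of competitors, this holds without any probabilistic model. Given an accurate forecaster, it holds against all policies, including those that know how the human behaves. We prove that the factor $1/(1-\theta)$ is optimal for every $\theta\in(0,1)$, and that the earlier algorithm can lose a factor proportional to the number of rounds.

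## 1 Introduction

A physician who consults an AI about a diagnosis seldom stops at its first reply. She proposes candidates, reads the AI's list, revises her view, and ends the exchange when she chooses. The AI can fail her by discarding a correct answer she already held, or by not supplying one she missed. It can also fail her by listing so many answers that the list tells her nothing.

Noorani et al. [1] formalize the first two failures as *counterfactual harm* and *complementarity* errors. They prove that an online threshold update controls both, whatever the human does. Their theorem does not address the third failure: an AI that always lists every label satisfies it.

Set size is harder to control in a dialogue than in a single exchange. A label costs space in every round in which it is shown, while omitting it breaks a given rule at most once per dialogue. The AI must weigh these costs without knowing how long the conversation will last, and the human may choose its length after seeing the AI's sets. We determine the best possible multiplicative guarantee in this setting. Our contributions are the following.

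*(i) Exact control of arbitrary requirements.* Theorem 5.2 meets every tolerance at every horizon, for any number of overlapping rules. It needs no activation assumption, and it allows error rates conditional on the rule triggering.

*(ii) Guarantees on set size.* Theorems 5.3 and 5.4 compare the same algorithm with competitors that use a $\theta$ fraction of the tolerances. For example, up to a sublinear term, it shows at most twice as many labels as a competitor working at half the tolerances. To our knowledge, these are the first size guarantees for this protocol.

*(iii) Lower bounds.* Theorem 6.1 shows that no algorithm, randomized or not, improves the factor $1/(1-\theta)$. Proposition 6.2 shows that the algorithm of [1] has no such guarantee, even when its score is built from the exact posterior.

## 2 Related Works

We discuss the nearest results here. Appendix B credits the techniques that we borrow.

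**Collaboration through Prediction Sets.** For a single round, Noorani et al. [2] characterize the smallest sets that meet harm and complementarity constraints, and they calibrate the two conditional error rates online. The multi-round protocol and the rule formalism are from [1], whose update follows Gibbs and Candès [3]. Li et al. [4] construct multi-stage sets that are valid at every stage under exchangeability and are no larger than their Bonferroni counterparts.

**Exact Constraints and Efficiency in One Round.** Liu [5] finds the sharp size cost of a zero-slack coverage constraint on i.i.d. data. Gollapudi et al. [6] combine adversarial validity with i.i.d. efficiency under bandit feedback. These results lose no multiplicative factor, and we do not improve their rates in their settings. Their efficiency guarantees concern one constraint and stationary data.

**Efficiency on Arbitrary Sequences.** One cannot in general match a competitor who is valid only on average over the whole horizon [7, 8, 9]. Yeh et al. [9] therefore consider competitors with at most $v=o(T)$ errors. For monotone indicator losses, they obtain regret and cumulative violation $O(\sqrt{T(v+1)})$. For set size and a finite list of competitors, the case $\theta=0$ of Theorem 5.3 gives the same order of regret with no violation. The case $\theta>0$ admits competitors with a constant error rate.

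## 3 Background: Threshold Calibration in Multi-Round Collaboration

The algorithm of [1] holds two thresholds fixed during each dialogue and compares a score in $[0,1]$ with the sum of the active ones. After the dialogue, each threshold moves by $\eta_0$ times the difference between its error indicator and its tolerance, and is truncated at zero. Their *activation assumption* says that a rule which triggers at round $r$ would also have triggered had the dialogue ended there.

**Theorem 3.1** ([1, Theorem 5.2]). *Under the activation assumption, with both thresholds starting at zero, for every $T\ge1$,*
$$\frac1T\sum_{t\le T}E_t^{\rm CH}\le\varepsilon+\frac{1+\eta_0}{\eta_0T},\qquad \frac1T\sum_{t\le T}E_t^{\rm Comp}\le\delta+\frac{1+\eta_0}{\eta_0T}.$$

Three observations motivate our formulation.

(i) Errors are divided by $T$. A rule that triggers on fewer than $\varepsilon T$ days may therefore fail every time it triggers.

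(ii) The assumption excludes natural rules, such as "show the truth in every round if the human ends up proposing it."

(iii) Both issues, and the slack, can be removed by showing more labels. A stronger error guarantee is thus meaningful only together with a bound on size.

## 4 Problem Formulation: Valid and Efficient Collaboration

### 4.1 Interaction Protocol

We use the protocol of [1], with a finite label set $\mathcal Y$ of size $L$. In round $r$ of day $t$, the human sends a set $H_{t,r}\subseteq\mathcal Y$ and a message. The AI replies with a set $C_{t,r}\subseteq\mathcal Y$ and a message. The human stops after some round $N_t$, and the true label $y_t$ is revealed. We design only the sets $C_{t,r}$. Everything else may depend arbitrarily on the past, including on these sets.

### 4.2 Collaboration Requirements and Benchmark

The user supplies $K$ rules $R^k(y,H_{t,1:N_t},r)\in\{0,1\}$, abbreviated $R^k_{t,r}(y)$, and tolerances $\varepsilon_k\in(0,1)$. For any family of sets $D=(D_{t,r})$, define its errors and its total size by
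$$E^k_t(D)=\max_{r\le N_t}R^k_{t,r}(y_t)\,\mathbf 1\{y_t\notin D_{t,r}\},\qquad Z_T(D)=\sum_{t\le T}\sum_{r\le N_t}|D_{t,r}|.$$
Each requirement is either *marginal*, with $G^k_t=1$, or *conditional*, with $G^k_t=\max_rR^k_{t,r}(y_t)$. We require
$$\boxed{\ \sum_{t\le T}E^k_t(C)\le\varepsilon_k\sum_{t\le T}G^k_t\quad\text{for all }k\text{ and all }T\ge1.\ }\tag{1}$$

Subject to (1), we want $Z_T(C)$ to be small. For $\theta\ge0$ and $B\ge0$, call a competitor $D$ *$(\theta,B)$-valid* if, for every $k$ and every interval $I\subseteq\{1,\dots,T\}$,
$$\sum_{t\in I}\bigl(E^k_t(D)-\theta\varepsilon_kG^k_t\bigr)\le B.\tag{2}$$
Such a competitor uses a $\theta$ fraction of each tolerance, apart from bursts of $B$ errors.

As in external regret, competitors are evaluated on the dialogues that actually occurred. If the dialogues do not depend on the displayed sets, this equals their performance when deployed. Otherwise, we make no claim about the dialogues they would have caused.

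## 5 Algorithm and Guarantees

The following condition is used only in the size bounds.

**Assumption 5.1.** We have $N_t\le N$. For some $\rho\in(0,1]$, every $k$ and every interval $I\subseteq\{1,\dots,T\}$,
$$\sum_{t\in I}\bigl(\rho-\varepsilon_kG^k_t\bigr)\le B.\tag{3}$$

*Remark.* For marginal requirements, (3) holds automatically with $\rho=\min_k\varepsilon_k$. For conditional requirements, some such condition is necessary. Until a rule first triggers, (1) forces the AI to show every label that could trigger it, whereas a competitor may show nothing.

The algorithm has parameters $\eta\in(0,1]$ and $M>0$. It also receives two finite lists of advice, either of which may be empty:

- A list $\Pi$ of *policies*. Each proposes a set $\pi_{t,r}$ before the AI replies.
- A list $\mathcal V$ of *forecasters*. Each proposes real numbers $\hat V_{t,r}(y)$ that estimate the quantity $X_{t,r}(y)$ defined below.

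Advice may depend on the entire past. Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Reserves and stakes.** Rule $k$ keeps a reserve of unused tolerance, starting from $b_{1,k}=0$:
$$b_{t+1,k}=\min\bigl\{\bar b,\ b_{t,k}+\varepsilon_kG^k_t-E^k_t(C)\bigr\},\qquad \bar b=\frac{4+\ln(K/\eta)}{\eta}.$$
At the start of day $t$, compute
$$z_t=-\ln\sum_ke^{-\eta b_{t,k}},\qquad q_{t,k}=e^{z_t-\eta b_{t,k}},\qquad m_t=[3-z_t]_0^1,\qquad a_t=[2-z_t]_0^1.$$
Here $q_t$ is a probability vector that favors rules with small reserves. The *stake* $\mu_{t,k}=Mm_tq_{t,k}$ is the day's price for breaking rule $k$, measured in displayed labels.

**Prediction sets.** In each round, the algorithm assigns every label a value $V_{t,r}(y)\in[0,M]$ and shows
$$C_{t,r}=\{y:V_{t,r}(y)\ge1\}\ \cup\ \{y:\hat R^k_{t,r}(y)=1\text{ for some }k\text{ with }b_{t,k}<1\}.\tag{4}$$
Here $\hat R^k_{t,r}$ is any binary upper bound on $R^k_{t,r}$ that is known in round $r$. The constant $1$ is always available. Under the activation assumption, so is the online activation of [1].

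Stakes are spent as the dialogue proceeds. Put $u_{t,r}(y)=1/\max\{1,V_{t,r}(y)\}$ and
$$\boxed{\ W^k_{t,1}(y)=\mu_{t,k},\qquad W^k_{t,r+1}(y)=W^k_{t,r}(y)\bigl(1-R^k_{t,r}(y)\,u_{t,r}(y)\bigr).\ }$$
The value $V_{t,r}(y)$ is meant to predict the *stake at risk*,
$$X_{t,r}(y)=\mathbf 1\{y=y_t\}\sum_kR^k_{t,r}(y)\,W^k_{t,r}(y)\in[0,M].$$
The algorithm needs $W$ and $X$ only after the day ends, so rules may depend on later rounds.

For intuition, take one rule that always triggers, and let $V_{t,r}=p_{t,r}W_{t,r}$ for a posterior $p_{t,r}$ over labels. Showing $y$ then reduces its stake by exactly $1/p_{t,r}(y)$. The label stays in the set while $\sum_{j\le r}1/p_{t,j}(y)\le\mu_t$, so unlikely labels are shown briefly and likely ones for longer.

**Choosing the values.** We use $J=|\Pi|+|\mathcal V|+2$ *tests* $d^j_{t,r}(y,v)$:

- the constant $-1$;
- the constant $a_t$;
- $\mathbf 1\{y\in\pi_{t,r}\}$ for each $\pi\in\Pi$;
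- $[(\hat V_{t,r}(y)-v)/\eta]_0^1$ for each $\hat V\in\mathcal V$.

The daily gain of test $j$ and its normalized weight are
$$g_{t,j}=\sum_{r,y}d^j_{t,r}\bigl(y,V_{t,r}(y)\bigr)\,u_{t,r}(y)\bigl(X_{t,r}(y)-V_{t,r}(y)\bigr),\qquad w_{t,j}\propto\exp\Bigl(\frac\eta M\sum_{s<t}g_{s,j}\Bigr).$$
For each round and label, let $\psi(v)=\sum_jw_{t,j}d^j_{t,r}(y,v)$. This function is continuous and piecewise linear. If $\psi(0)\le0$, set $V_{t,r}(y)=0$. Otherwise, if $\psi(M)\ge0$, set $V_{t,r}(y)=M$. In the remaining case, take the smallest root of $\psi$ in $(0,M)$.

**Theorem 5.2** (Exact control of collaboration errors). *For any rules, any human, any advice and any parameters, the algorithm satisfies (1). Moreover, $\sum_{t\in I}(E^k_t(C)-\varepsilon_kG^k_t)\le\bar b$ for every $k$ and every interval $I$.*

Since $G^k_t\le1$, this implies the bounds of Theorem 3.1, without the slack and without the assumption. For the size bounds, set
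$$M=\frac{2NL}{\rho},\qquad \ell=3+\ln K+3\ln J,\qquad \Gamma=M\Bigl(\frac\ell\eta+4(1+B)\eta T+2B\Bigr).$$
When $T\ge\ell$, the choice $\eta=\sqrt{\ell/(4(1+B)T)}$ gives
$$\Gamma=M\bigl(4\sqrt{(1+B)\ell T}+2B\bigr).$$
If $B$ is unknown, $\eta=\sqrt{\ell/T}$ gives $\Gamma=O(M(1+B)\sqrt{\ell T})$. The algorithm does not use $\theta$.

**Theorem 5.3** (Distribution-free control of set size). *On every run satisfying Assumption 5.1, for every $\theta\in[0,1)$ and every $(\theta,B)$-valid $\pi\in\Pi$,*
$$Z_T(C)\le\frac{Z_T(\pi)+\Gamma}{1-\theta}.$$

The numbers of rules and policies enter only through their logarithms. One can therefore impose a separate requirement for each label or each round at little cost in $\ell$.

Our last guarantee removes the restriction to a list. Let the interaction be an arbitrary random process. Let $\mathcal F_{t-1}$ be the AI's information before day $t$. Let $\mathcal F_{t,r}\supseteq\mathcal F_{t-1}$ be its information when it forms $C_{t,r}$, including the advice and whether round $r$ takes place. Define
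$$V^*_{t,r}(y)=\mathbb E[X_{t,r}(y)\mid\mathcal F_{t,r}],\qquad \mathrm{Err}=\min_{\hat V\in\mathcal V}\ \mathbb E\sum_{t\le T}\sum_{r,y}\bigl|\hat V_{t,r}(y)-V^*_{t,r}(y)\bigr|.$$

**Theorem 5.4** (Competing with all policies). *Let $N_t\le N$ and $\theta\in[0,1)$, and let $D_{t,r}$ be any $\mathcal F_{t,r}$-measurable sets. Suppose that (2) and (3) hold almost surely when each summand is replaced by its conditional expectation given $\mathcal F_{t-1}$. Then*
$$\mathbb E Z_T(C)\le\frac{\mathbb E Z_T(D)+\Gamma+\mathrm{Err}}{1-\theta}.$$

No stationarity is assumed. The competitor may know the conditional law of each day's dialogue, including how evidence will arrive and when the human tends to stop. It may solve that day's constrained size-minimization problem exactly, in which case it meets its condition with $B=0$.

Our algorithm often needs much less information. Suppose that each $R^k_{t,r}$ is determined by $H_{t,1:r}$, as in the three examples of harm rules in [1]. Any label distribution $p_{t,r}$ then gives the forecaster
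$$\hat V_{t,r}(y)=p_{t,r}(y)\sum_kR^k_{t,r}(y)W^k_{t,r}(y).$$
The same formula with the true posterior $p^*_{t,r}$ gives $V^*_{t,r}$. Hence $\mathrm{Err}\le M\,\mathbb E\sum_{t,r}\|p_{t,r}-p^*_{t,r}\|_1$. For these rules, an accurate posterior over labels suffices, with no model of the rest of the conversation.

For rules that depend on later rounds, the forecaster must also predict the triggers. This may be impossible when they react to the current set. Theorem 5.3 still applies in that case.

## 6 Lower Bounds

We first show that the factor is optimal, already for the simplest harm rule.

**Theorem 6.1** (Optimality of the factor). *Fix $\mathcal Y$, $\varepsilon,\theta\in(0,1)$ and $1\le c<1/(1-\theta)$, and consider the single rule $\mathbf 1\{y\in H_{t,r}\}$. There are constants $N,B,\gamma>0$, a finite list $\Pi$ and a human, none depending on $T$, such that the following hold on every run of every algorithm.*

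1. *Assumption 5.1 holds with $\rho=\varepsilon$, and every $\pi\in\Pi$ is $(\theta,B)$-valid.*
2. *If $T\ge1/\gamma$ and the algorithm makes at most $(\varepsilon+\gamma)T$ errors by day $T$, then*
$$Z_T(C)\ge \frac{c}{|\Pi|}\sum_{\pi\in\Pi}Z_T(\pi)+T.$$

Thus Theorem 5.3 fails with any smaller factor and any sublinear additive term, even for algorithms that are allowed the slack of Theorem 3.1. The construction permits $H_{t,r}=\{y_t\}$, for which an exact forecaster is available. Taking expectations shows that the factor in Theorem 5.4 is optimal too. Letting $\theta\to1$ shows that no factor independent of $N$ is possible against competitors who use the full tolerance.

The human in this construction reacts to the AI's sets. Against a deterministic algorithm, the dialogues can be computed in advance, so no reaction is needed.

Next we show that thresholds held fixed within a day can be far from this guarantee.

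**Proposition 6.2.** *Consider the two rules used in the experiments of [1], with marginal requirements, and the score $1-p^*_{t,r}(y)$. For all $N,L\ge2$, there is an i.i.d. sequence of dialogues, unaffected by the displayed sets, on which the algorithm of [1] has expected total size at least*
$$\tfrac12\varepsilon NL\bigl((1-\varepsilon)T-1-1/\eta_0\bigr).$$
*Given the same posterior, our algorithm has expected total size at most $2LT+2\Gamma$, with $B=0$.*

## 7 Discussion and Future Work

Arbitrary user-defined requirements can be enforced exactly while keeping set size within the best possible factor of a stricter competitor. The main device is to charge each displayed label against the stakes of the rules that it protects.

Our results are theoretical, and we have not tested the algorithm with people. The additive term is proportional to $NL/\rho$, and we do not claim that this dependence is optimal. Theorem 6.1 also leaves room for a smaller factor when the algorithm is randomized and the human ignores its sets.

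# Appendix

## A Proofs

We use Hoeffding's lemma in the following form: if $\xi\in[-1,1]$, then $\ln\mathbb Ee^{\eta\xi}\le\eta\mathbb E\xi+\eta^2/2$. We drop the indices of $u$, $V$ and $X$ inside sums over rounds and labels.

### A.1 Proof of Theorem 5.2

If $b_{t,k}<1$, then (4) includes $y_t$ in every round in which rule $k$ triggers. So $E^k_t(C)=0$, and the reserve does not decrease. If $b_{t,k}\ge1$, the reserve decreases by at most $1$. By induction, $0\le b_{t,k}\le\bar b$ for all $t$.

The update gives $E^k_t(C)-\varepsilon_kG^k_t\le b_{t,k}-b_{t+1,k}$. Summing over an interval that starts on day $s$ gives at most $b_{s,k}$. This is zero for $s=1$ and at most $\bar b$ in general. ∎

### A.2 Proof of Theorems 5.3 and 5.4

Steps 1–5 establish one pathwise inequality, from which Steps 6 and 7 derive the two theorems. Note that $M\ge2NL$ and $uV=\min\{1,V\}$. Put
$$\Gamma_1=\frac{\ln J}\eta+\frac{\eta T}2,\qquad\Gamma_2=\frac{3+\ln K}\eta+2\eta T,\qquad\Gamma_3=B(1+2\eta T).$$

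**Step 1: The stake spent in one day.** Let $S_t=\sum_{r,y}uX$. For any sets $D$, let $g_t(D)=\sum_r\sum_{y\in D_{t,r}}u(X-V)$. We claim that
$$\sum_k\mu_{t,k}E^k_t(C)\le S_t\le M,\tag{5}$$
$$S_t\le\sum_r|D_{t,r}|+g_t(D)+\sum_k\mu_{t,k}E^k_t(D).\tag{6}$$

Define the payment of rule $k$ in round $r$ as
$$\sigma_{r,k}=W^k_{t,r}(y_t)-W^k_{t,r+1}(y_t)=u_{t,r}(y_t)R^k_{t,r}(y_t)W^k_{t,r}(y_t)\ge0.$$
Then $S_t=\sum_{r,k}\sigma_{r,k}$ and $\sum_r\sigma_{r,k}\le\mu_{t,k}$. In particular, $S_t\le M$.

If $E^k_t(C)=1$, then in some round rule $k$ triggers and $y_t\notin C_{t,r}$. In that round $V_{t,r}(y_t)<1$, so $u_{t,r}(y_t)=1$ and the stake drops to zero. Hence $\sum_r\sigma_{r,k}=\mu_{t,k}$, which proves (5).

For (6), split the payments according to whether $y_t\in D_{t,r}$. Those in rounds with $y_t\in D_{t,r}$ total $\sum_r\sum_{y\in D_{t,r}}uX$. Since $uV\le1$, this is at most $\sum_r|D_{t,r}|+g_t(D)$. A positive payment by rule $k$ in any other round implies $E^k_t(D)=1$, and rule $k$ pays at most $\mu_{t,k}$ in total.

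**Step 2: No test gains much.** We claim that
$$\sum_{t\le T}g_{t,j}\le M\Gamma_1\quad\text{for every }j.\tag{7}$$
In each of the three cases defining $V$, we have $\psi(V)(x-V)\le0$ for all $x\in[0,M]$. Therefore, however $X$ depends on the AI's sets,
$$\sum_jw_{t,j}g_{t,j}=\sum_{r,y}u\,\psi(V)(X-V)\le0.$$
Each test has a fixed sign and magnitude at most $1$. Also, $\sum_{r,y}uX\le M$ and $\sum_{r,y}uV\le NL\le M$. So $g_{t,j}$ is a difference of two numbers of the same sign and of magnitude at most $M$, which gives $|g_{t,j}|\le M$.

The quantity $\ln\sum_j\exp(\frac\eta M\sum_{s<t}g_{s,j})$ starts at $\ln J$. By Hoeffding's lemma, it grows by at most $\eta^2/2$ per day. Keeping only term $j$ after day $T$ proves (7).

**Step 3: Two properties of the stakes.** Let $f(z)$ be either $[3-z]_0^1$ or $[2-z]_0^1$, and put $\omega_{t,k}=f(z_t)q_{t,k}$. We claim that
$$\sum_{t,k}\omega_{t,k}\bigl(\varepsilon_kG^k_t-E^k_t(C)\bigr)\le\Gamma_2,\tag{8}$$
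$$\sum_{t,k}\omega_{t,k}\xi_{t,k}\le\Gamma_3\quad\text{whenever }\sum_{t\in I}\xi_{t,k}\le B\text{ for all }k\text{ and all intervals }I.\tag{9}$$

Let $\Delta_{t,k}=b_{t+1,k}-b_{t,k}\in[-1,1]$. We have $z_{t+1}-z_t=-\ln\sum_kq_{t,k}e^{-\eta\Delta_{t,k}}$. Hence $|z_{t+1}-z_t|\le\eta$, and Hoeffding's lemma gives
$$z_{t+1}-z_t\ge\eta\langle q_t,\Delta_t\rangle-\eta^2/2.$$
Let $\Phi(z)=\int_z^\infty f$. Since $f$ is $1$-Lipschitz with values in $[0,1]$,
$$\eta\langle\omega_t,\Delta_t\rangle\le f(z_t)(z_{t+1}-z_t)+\frac{\eta^2}2\le\Phi(z_t)-\Phi(z_{t+1})+\eta^2.$$
Now $\Phi\ge0$ and $\Phi(z_1)=\Phi(-\ln K)\le3+\ln K$. Summing gives $\sum_t\langle\omega_t,\Delta_t\rangle\le(3+\ln K)/\eta+\eta T$.

It remains to account for the cap. The difference $\varepsilon_kG^k_t-E^k_t(C)-\Delta_{t,k}$ lies in $[0,1]$, and it is zero unless $b_{t,k}>\bar b-1$. In that case, since $f$ vanishes above $3$,
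$$\omega_{t,k}\le e^{3-\eta(\bar b-1)}\le\eta/K.$$
The cap therefore contributes at most $\eta T$, which proves (8).

For (9), move the reserves linearly from $b_t$ to $b_{t+1}$ in unit time. Along this segment, the derivative of $q_k$ is $-\eta q_k(\Delta_{t,k}-\langle q,\Delta_t\rangle)$. The $\ell_1$ norm of this vector is at most $\eta$ times the standard deviation of a variable in $[-1,1]$, hence at most $\eta$. So $\|q_{t+1}-q_t\|_1\le\eta$ and $\|\omega_{t+1}-\omega_t\|_1\le2\eta$.

Set $\omega_0=0$. For $x\ge0$, the set $\{t\le T:\omega_{t,k}>x\}$ is a disjoint union of intervals, one for each $t$ with $\omega_{t-1,k}\le x<\omega_{t,k}$. Apply the hypothesis to each interval and integrate over $x$:
$$\sum_t\omega_{t,k}\xi_{t,k}\le B\sum_t(\omega_{t,k}-\omega_{t-1,k})_+.$$
Summing over $k$ gives at most $B(1+2\eta T)$, which is (9).

**Step 4: Days with a small reserve are rare.** Let $\Xi_0=\sum_{t,k}a_tq_{t,k}(\rho-\varepsilon_kG^k_t)$. If $a_t>0$, then $m_t=1$. So (5) gives $Ma_t\sum_kq_{t,k}E^k_t(C)\le a_tS_t$ on every day. The test $a_t$ gains at least $a_t(S_t-NL)$ on day $t$. Applying (8) and then (7),
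$$M\rho\sum_ta_t\le M(\Xi_0+\Gamma_2)+\sum_ta_tS_t\le M(\Xi_0+\Gamma_2+\Gamma_1)+NL\sum_ta_t.$$
Since $M\rho=2NL$, this rearranges to
$$NL\sum_ta_t\le M(\Xi_0+\Gamma_1+\Gamma_2).\tag{10}$$

**Step 5: The pathwise inequality.** Write $S=\sum_{t\le T}S_t$. If some $b_{t,k}<1$, then $z_t\le\eta b_{t,k}<1$ and $a_t=1$. The second set in (4) therefore contributes at most $NLa_t$ labels on day $t$.

For the first set, use $\mathbf 1\{V\ge1\}\le uV$. By (7) for the test $-1$, we have $\sum_{t,r,y}uV\le S+M\Gamma_1$. Together with (10), this gives
$$Z_T(C)\le S+M(2\Gamma_1+\Gamma_2+\Xi_0).\tag{11}$$

For any $D$, let $\Xi(D)=\sum_{t,k}m_tq_{t,k}(E^k_t(D)-\theta\varepsilon_kG^k_t)$. By (8) and (5),
$$\sum_{t,k}\mu_{t,k}\varepsilon_kG^k_t\le S+M\Gamma_2.$$
Summing (6) over days and inserting this bound,
$$S\le Z_T(D)+\sum_tg_t(D)+M\Xi(D)+\theta(S+M\Gamma_2).$$
Move $\theta S$ to the left, and combine with (11) multiplied by $1-\theta$:
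$$(1-\theta)Z_T(C)\le Z_T(D)+\sum_tg_t(D)+M\bigl(2\Gamma_1+\Gamma_2+\Xi(D)+(1-\theta)\Xi_0\bigr).\tag{12}$$

**Step 6: Concluding Theorem 5.3.** Take $D=\pi\in\Pi$. Then $g_t(\pi)$ is the gain of the test for $\pi$, so its sum is at most $M\Gamma_1$. By (2), (3) and (9), both $\Xi(\pi)$ and $\Xi_0$ are at most $\Gamma_3$. The additive term in (12) is therefore at most
$$M(3\Gamma_1+\Gamma_2+2\Gamma_3)=\Gamma-\tfrac12M\eta T\le\Gamma.$$

**Step 7: Concluding Theorem 5.4.** The quantities $m_t$, $a_t$ and $q_t$ are $\mathcal F_{t-1}$-measurable. Applying (9) to the conditional expectations gives $\mathbb E\,\Xi(D)\le\Gamma_3$ and $\mathbb E\,\Xi_0\le\Gamma_3$.

Let $\hat V$ attain $\mathrm{Err}$, and let $d=[(\hat V-V)/\eta]_0^1$ be the value of its test. We claim that
$$(V^*-V)_+\le d\,(V^*-V)+|\hat V-V^*|+\eta.$$
If $V^*\ge V$, then either $d=1$, or $\hat V-V<\eta$ and so $V^*-V\le|\hat V-V^*|+\eta$. If $V^*<V$, then either $d=0$, or $V<\hat V$ and so $V-V^*\le|\hat V-V^*|$. The claim holds in each case.

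The quantities $u$, $V$, $d$, $D_{t,r}$ and $\mathbf 1\{N_t\ge r\}$ are $\mathcal F_{t,r}$-measurable. Using the tower property twice, together with $u\le1$,
$$\mathbb E\sum_tg_t(D)\le\mathbb E\sum_{t,r,y}u\,(V^*-V)_+\le\mathbb E\sum_{t,r,y}d\,u\,(X-V)+\mathrm{Err}+\eta NLT.$$
By (7), the first term on the right is at most $M\Gamma_1$. Also, $\eta NLT\le\frac12M\eta T$. Taking expectations in (12) and adding the terms as in Step 6 completes the proof. ∎

### A.3 Proof of Theorem 6.1

**Step 1: The human.** Choose a rational $i/n\in(0,\theta)$ with $c(1-i/n)<1$. Then choose $h\in(\varepsilon,1)$ with $hi/n\le\theta\varepsilon$, and put $\gamma=(h-\varepsilon)/3$. Call day $t$ *hard* if $\lfloor ht\rfloor>\lfloor h(t-1)\rfloor$.

The labels are arbitrary, and every human set contains $y_t$. Thus the rule triggers in every round, $G_t=1$ under both normalizations, and (3) holds with $\rho=\varepsilon$. On a hard day, the human stops at the first round with $y_t\notin C_{t,r}$, or at round $N$ if there is none. On other days, she stops after one round.

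**Step 2: The competitors.** For $j=0,\dots,n-1$, policy $\pi^j$ *skips* the $s$-th hard day if $(s+j)\bmod n<i$. On a skipped day it proposes empty sets. On every other day it proposes $\mathcal Y$ in round $1$ and $C_{t,r-1}$ in round $r\ge2$.

Round $r\ge2$ takes place only if $y_t\in C_{t,r-1}$, so $\pi^j$ errs only on skipped days. An interval $I$ contains at most $h|I|+1$ hard days. The number of these that are skipped is at most
$$\frac in\bigl(h|I|+1\bigr)+i\le\theta\varepsilon|I|+i+1.$$
Hence every $\pi^j$ is $(\theta,B)$-valid with $B=i+1$.

**Step 3: Comparing sizes.** On a hard day that it does not skip, a competitor shows at most $L$ more labels than the algorithm. On a day that is not hard, it shows $L$ labels. Each hard day is skipped by exactly $i$ competitors, so
$$\frac1n\sum_jZ_T(\pi^j)\le\Bigl(1-\frac in\Bigr)Z_T(C)+LT.$$
The algorithm makes no error on at least $\lfloor hT\rfloor-(\varepsilon+\gamma)T\ge2\gamma T-1\ge\gamma T$ hard days. Each such day has $N$ rounds with nonempty sets, so $Z_T(C)\ge N\gamma T$. Therefore
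$$Z_T(C)-\frac cn\sum_jZ_T(\pi^j)\ge\Bigl(1-c\Bigl(1-\frac in\Bigr)\Bigr)N\gamma T-cLT.$$
This is at least $T$ for a sufficiently large constant $N$. ∎

### A.4 Proof of Proposition 6.2

The two rules are $R^{\rm CH}=\mathbf 1\{y\in H_{t,r}\}$ and $R^{\rm Comp}=\mathbf 1\{y\notin H_{t,r},\ r=N_t\}$. Let $H_{t,r}=\mathcal Y$, and let the messages be uninformative. Independently on each day, draw $y_t$ uniformly. Independently of $y_t$, let $N_t=N$ with probability $\varepsilon/2$ and $N_t=1$ otherwise. The harm rule always triggers, the complementarity rule is never active, and every score equals $1-1/L$.

On each day, the algorithm of [1] either shows $\mathcal Y$ in every round, or shows $\emptyset$ in every round and errs. Its choice depends only on earlier days, so it is independent of $N_t$. By Theorem 3.1, it shows $\mathcal Y$ on at least $(1-\varepsilon)T-1-1/\eta_0$ days. Since $\mathbb EN_t\ge\varepsilon N/2$, the first bound follows.

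For our algorithm, take $\rho=\min\{\varepsilon,\delta\}$. The forecaster $\hat V_{t,r}(y)=W^{\rm CH}_{t,r}(y)/L$ is exact. Let $D$ show $\mathcal Y$ in round $1$ and nothing afterwards. Then $Z_T(D)=LT$, the daily probability of a harm error is $\varepsilon/2$, and there are no complementarity errors. Theorem 5.4 with $\theta=1/2$ and $B=0$ gives the second bound. ∎

## B Extended Related Works

**Rent-or-Buy Problems.** Keeping a label at a cost per round, or dropping it for a one-time penalty, is a form of ski rental [10]. With overlapping rules it resembles online vertex cover, whose connection to ski rental appears in Wang and Wong [11]. Step 1 of Appendix A.2 adapts the charging argument of Bar-Yehuda and Even [12] to a setting in which the label and the triggers are unknown at the time of the decision.

**Forecasting Against Tests.** Our choice of values is defensive forecasting [13], with exponential weights over tests as in online multivalid learning [14]. Bechavod, Lu and Roth [15] use calibrated forecasts to satisfy long-term constraints in one-shot decisions. When $\mathcal V$ is empty, our values lie in $\{0,M\}$ and amount to a weighted vote with a learned quorum. Voting over prediction sets is studied by Gasparin and Ramdas [16], and constrained aggregation for set size by Lai and Raskutti [17].

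**Long-Term Constraints.** Deriving prices from accumulated slack is the virtual-queue method [18]. Benchmarks that are feasible on windows appear in [19]. Falling back on a safe action when a reserve runs out is familiar from conservative bandits [20], and related safeguards are used for prediction sets in [5, 6]. This device alone yields Theorem 5.2. Step 4 of Appendix A.2 shows that it can protect all $K$ rules while adding only to the sublinear term.
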